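# PIC Matrices: The Cost of Precision in Probabilistic Query Operators

Claude

*Autonomous unpublished manuscript*

A PIC matrix is a query operator whose coefficients depend only on the number of true parents. Greiff, Croft and Turtle evaluate one with $n$ parents in $O(n^2)$ arithmetic operations, and fast convolution makes the count nearly linear. Neither count charges for the length of the numbers. For beliefs that are multiples of $1/n$, and coefficients with a common denominator of polynomial size, we compute the score to $B$ binary places in time $\tilde O(n+B^2)$, in place of $\tilde O(nB)$.

We then give a matching conditional lower bound. For $B=n^\beta$ with $1/2<\beta\le1$, any polynomial improvement would yield a randomized $(2-\varepsilon)^\nu$ time satisfiability algorithm for CNF formulas with $\nu$ variables and up to $2^{\nu/\log^3\nu}$ clauses of any width. This holds already for majority, and for the AND operator preferred in the original experiments. Unless such a satisfiability algorithm exists, exact evaluation takes time $n^{2-o(1)}$, as does computing one elementary symmetric polynomial of $n$ integers between $0$ and $n$. Unconditionally, one-pass evaluation of majority takes $\tilde\Theta(\min(n,B^2))$ bits of memory.

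Categories and Subject Descriptors: F.2.1 [**Analysis of Algorithms and Problem Complexity**]: computations on polynomials; H.3.3 [**Information Storage and Retrieval**]: retrieval models

General Terms: Algorithms; Theory

Additional Key Words and Phrases: bit complexity, elementary symmetric polynomials, link matrices, piecewise linear functions, Poisson binomial distribution.

## 1. INTRODUCTION

In their work on the INQUERY retrieval system [GCT99], Greiff, Croft and Turtle singled out the link matrices that satisfy a *parent indifference criterion*. Their PIC-EVAL algorithm scores a document under such a matrix with $O(n^2)$ arithmetic operations. By that measure little remains to be decided: $O(n\log^2n)$ operations suffice [Bel95], and $\Omega(n\log n)$ can be necessary [BS83].

Running time is another matter. Suppose each parent belief has $\log n$ binary places. Then the input and the exact score both have $O(n\log n)$ bits. Fast convolution, however, produces the whole distribution of the number of true parents, which occupies about $n^2\log n$ bits. It is natural to ask whether a single score can be reached without this quadratic detour, and what a score of intermediate precision should cost.

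In this paper, we show that $B$ binary places can be had in time $\tilde O(n+B^2)$. The first $\sqrt n$ places therefore cost little more than reading the beliefs. We also show that the term $B^2$ cannot be polynomially improved unless satisfiability of very large CNF formulas can be decided exponentially faster than by exhaustive search. The reduction is our main result. It arranges that the remainders of *one* score, modulo about $2^{\nu/2}$ primes, each report on about $2^{\nu/2}$ truth assignments.

The operator need not be contrived. The reduction works for any efficiently generated piecewise linear family with $n^{o(1)}$ pieces that bends sufficiently far from both ends. One example is the AND operator of slope 2, which Greiff et al. selected for its overall retrieval performance. For that operator, under the stated assumption, the optimal exponent for exact evaluation is 2.

Sections 2 and 3 fix the model and review earlier methods. Section 4 gives the algorithm and Section 5 the lower bounds. The longer proofs are in the Appendix.

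## 2. PIC MATRICES

### 2.1 Scores

Let $n$ parents be true independently with probabilities, or *beliefs*, $p_1,\dots,p_n$. Let $X$ be the number that are true. A PIC matrix is a sequence $\alpha_0,\dots,\alpha_n$ in $[0,1]$, and its *score* is

$$F=\mathbb E\,\alpha_X=\sum_{j=0}^n\alpha_j\,[z^j]\prod_{i=1}^n(1-p_i+p_iz),$$

where $[z^j]$ extracts a coefficient.

Throughout, the beliefs are multiples of $1/H$ and the coefficients are multiples of $1/G$, for positive integers $H$ and $G\le n^{O(1)}$. To compute the score *to $B$ places* is to approximate it within $2^{-B}$.

Time is measured on a random access machine with words of logarithmic length. Logarithms are binary, and a tilde hides factors polynomial in the logarithms of the parameters.

### 2.2 Knees

An index $0<j<n$ is a *knee* if $\alpha_{j-1}-2\alpha_j+\alpha_{j+1}\ne0$. The *depth* of a matrix is the largest value of $\min(j,n-j)$ over its knees, or $0$ if it has none.

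We call a family of matrices, one for each $n$, *piecewise linear* if its $n$th member has $n^{o(1)}$ knees and can be written down in time $\tilde O(n)$. Two such families, both of depth $n/2-O(1)$, are:

- majority, with $\alpha_j=1$ for $j>n/2$ and $\alpha_j=0$ otherwise;
- the AND operator with $\gamma_{and}=2$ from [GCT99, Table VII], with $\alpha_j=\min(1,2j/n)$.

### 2.3 Satisfiability

Our bounds on time are reductions from the following problem. A *large CNF* is a formula in conjunctive normal form with $\nu$ variables and at most $2^{\nu/\log^3\nu}$ clauses, of any width.

*Hypothesis 2.3.1.* For no $\varepsilon>0$ can a bounded-error randomized algorithm decide the satisfiability of large CNFs in time $O(2^{(1-\varepsilon)\nu})$.

We do not assume the Strong Exponential Time Hypothesis. That hypothesis concerns clauses of fixed width, for which subexponential algorithms were announced in October 2026 [Cla26; Ope26]. To our knowledge, those algorithms do not refute Hypothesis 2.3.1.

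A refutation would have to handle all CNFs of polynomial size. It would also handle all Boolean formulas of size $\nu^{2-\eta}$ over arbitrary binary gates, for each fixed $\eta>0$. Indeed, such a formula can be cut into $O(\nu^{1-\eta/2})$ pieces of size $O(\nu^{1-\eta/2})$. One new variable for each piece then gives a large CNF on $\nu+o(\nu)$ variables.

## 3. FAST CONVOLUTION AND RELATED METHODS

Belfore [Bel95] obtained the distribution of $X$ by multiplying the linear factors along a binary tree with the fast Fourier transform. Later work improved the numerical behavior of this approach [PLK20]. Keeping $B+O(\log n)$ places at each node gives a score to $B$ places in time $\tilde O(nB)$. For $H\le n^{O(1)}$, exact arithmetic gives time $\tilde O(n^2)$. We know of no earlier lower bound of the form $n^{1+\Omega(1)}$, conditional or otherwise, for a single exact score.

It is known that a few power sums of the beliefs nearly determine the distribution of $X$ [DP15]. It is also known that this distribution has few significant Fourier coefficients [DKS16]. Our algorithm combines these ideas with reduction modulo small primes, in the manner of Kedlaya and Umans [KU11].

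Encoding truth assignments by Chinese remaindering goes back to Stockmeyer and Meyer [SM73], and we shorten clauses by the method of Schuler [Sch05]. Williams [Wil16] packs a satisfiability instance into a univariate polynomial whose degree and circuit size are about $2^{\nu/2}$. Our reduction is in the same spirit. Its difficulty is that the circuit is not ours to choose: we have only a fixed combination of the coefficients of a product of short linear factors.

## 4. THE MOMENT-EVAL ALGORITHM

### 4.1 Exact Moments

The first $K$ power sums of $L$ short integers occupy $\tilde O(K^2)$ bits. They can be found without spending $K$ steps on each integer.

LEMMA 4.1.1. *Given nonnegative integers $c_0,\dots,c_L$ with sum at most $V$, the sums $\sum_x c_xx^r$ for $0\le r<K$ can be computed in time $\tilde O(L+K^2)$, with polylogarithmic dependence on $V$.*

LEMMA 4.1.2. *For an integer $c$ with $|c|\le(n+K)^{O(1)}$, the moments $\mathbb E(X-c)^r$ for $0\le r<K$ can be computed exactly in time $\tilde O(n+H+K^2)$.*

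### 4.2 The Algorithm

The algorithm in figure 1 restricts the matrix to a window around the mean of $X$ and expands it in a Fourier series. Only $O(B+\log n)$ frequencies matter. All of them are computed from one short list of moments.

> **inputs:** coefficients $\alpha_j$, beliefs $p_i$, precision $B$.
>
> **output:** the score to $B$ places.
>
> 1. Set $b=2B+2\lceil\log n\rceil+C_0$ and $K=C_1b$, for large integer constants $C_0,C_1$.
> 2. Compute $\mu=\sum p_i$ and $\sigma^2=\sum p_i(1-p_i)$. Set $\Lambda=2\lceil\sigma\sqrt b\rceil+2b$, $T=2\Lambda+1$ and $c=\lfloor\mu\rfloor-\Lambda$.
> 3. Put $Z=X-c$. For $0\le x<T$ put $g(x)=\alpha_{c+x}$, with value $0$ if the index is out of range.
> 4. Compute $\sum_x g(x)x^r$ and $\mathbb EZ^r$ for $0\le r<K$.
> 5. Call an integer $h$ *retained* if $|h|\le\Lambda$ and $8\sigma^2h^2\le bT^2$. For each retained $h$, with $\theta=2\pi h/T$, approximate
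> $$\hat g(h)=\frac1T\sum_{x=0}^{T-1}g(x)e^{-\mathrm i\theta x},\qquad \varphi(h)=\mathbb Ee^{\mathrm i\theta Z}$$
> using $K$ terms of the exponential series.
> 6. Return the real part of $\sum\hat g(h)\varphi(h)$ over the retained $h$.

Fig. 1. MOMENT-EVAL algorithm

THEOREM 4.2.1. *For any PIC matrix with common denominator $n^{O(1)}$, and beliefs that are multiples of $1/H$, MOMENT-EVAL computes the score to $B$ places in deterministic time $\tilde O(n+H+B^2)$.*

Appendix 1 proves the theorem and the two lemmas.

## 5. LOWER BOUNDS

The reduction has three stages. Clauses become lines in a grid. The lines become a set of integers, with one modulus for each column of the grid. Finally, a score detects whether that set misses a residue.

### 5.1 From Clauses to Lines

LEMMA 5.1.1. *Let $\Phi$ be a large CNF whose clauses have at most $\nu/\log^2\nu$ literals. In time $2^{\nu/2+o(\nu)}$ one can construct integers $M=2^{\nu/2+o(\nu)}$ and $A=2^{o(\nu)}$, and a set $\mathcal L$ of integer pairs $(a,c)$ with*

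$$1\le a\le A,\qquad 0\le c<(A+1)M,$$

*such that $\Phi$ is satisfiable if and only if some $(t,y)\in\{0,\dots,M-1\}^2$ lies on none of the lines $t+ay=c$, $(a,c)\in\mathcal L$.*

We call such a point *uncovered*. The proof is in Appendix 2.

### 5.2 From Lines to Residues

For an integer $Y\ge(A+1)M$, define

$$S_Y=\{-M,\dots,-1\}\ \cup\ \{M,\dots,Y-1\}\ \cup\ \{aY+c:(a,c)\in\mathcal L\}.$$

This set has at most $Y+|\mathcal L|$ elements, all in $[-M,(A+1)Y)$.

LEMMA 5.2.1. *For $0\le y<M$, the residues modulo $q=Y+y$ that $S_Y$ misses are exactly those $t\in\{0,\dots,M-1\}$ for which $(t,y)$ is uncovered.*

PROOF. The first two parts of $S_Y$ give the residues in $[q-M,q)$ and $[M,Y)$. Their union is $[M,q)$, since $M\le q-M<Y$. For $0\le t<M$, the congruence $aY+c\equiv t\pmod q$ says that $c\equiv t+ay$. Both sides lie in $[0,q)$, so it says that $c=t+ay$. □

### 5.3 From Residues to Scores

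Let $R\ge4$ and $N\ge2R$. Let $\delta_0,\dots,\delta_N$ be integers with $\delta_j=0$ for $j\notin[R,N-R]$. They will be second differences of the matrix coefficients. For $x\in\mathbb Z^N$, put

$$D(x)=\sum_j\delta_j\,[z^j]\prod_{i=1}^N(H-x_i+x_iz)\;+\;H^N\sum_j\delta_j. \tag{1}$$

Write $x+\tau$ for the result of adding $\tau$ to every coordinate.

LEMMA 5.3.1. *Let $q\in[N-R/2,\,N-R/4]$ be a prime not dividing $H$. Let $U$ be the set of residues modulo $q$ missed by $x_1,\dots,x_N$.*

*(a) If $U$ is empty, then $q$ divides $D(x+\tau)$ for every integer $\tau$.*

*(b) If $1\le|U|\le R/2$ and some $\delta_j$ is not divisible by $q$, then $q$ fails to divide $D(x+\tau)$ for at least $R/4$ residues $\tau$ modulo $q$.*

The proof is in Appendix 3. The integer $D$ does not depend on $q$, so one value of it tests many columns at once.

### 5.4 Piecewise Linear Functions

THEOREM 5.4.1. *Fix a rational $\beta\in(1/2,1]$, a number $\varepsilon>0$, and a piecewise linear family of depth at least $n^{\beta-o(1)}$. Suppose that a bounded-error randomized algorithm computes its scores to $\lceil n^\beta\rceil$ places in time $O(n^{2\beta-\varepsilon})$, whenever $n$ is a power of two and the beliefs are multiples of $1/n$. Then Hypothesis 2.3.1 is false.*

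The proof is in Appendix 4. The exponent $2\beta$ matches Theorem 4.2.1.

Greiff et al. obtain their asymptotic savings when one linear piece contains nearly all the coefficients. The next statement shows that, under the hypothesis, this restriction is inherent in exact evaluation.

COROLLARY 5.4.2. *Assume Hypothesis 2.3.1. Let a piecewise linear family have depth $n^{\kappa+o(1)}$, and let the beliefs be multiples of $1/n$. Exact scores can be computed in time $O(n^{2-\varepsilon})$ for some $\varepsilon>0$ if and only if $\kappa<1$.*

PROOF. For $\kappa=1$, apply Theorem 5.4.1 with $\beta=1$.

For $\kappa<1$, let $d$ be the depth. The coefficients agree with an affine function on $[d,n-d]$. The expectation of that function is determined by $\sum p_i$. The correction requires only the first $d$ and last $d$ coefficients of $\prod_i(n-np_i+np_iz)$. In a product tree truncated modulo $z^d$, a node with $u$ leaves holds at most $d$ coefficients of $O(u\log n)$ bits. Each level therefore costs $\tilde O(nd)$. Reversing the factors gives the last $d$ coefficients. The total is $n^{1+\kappa+o(1)}$. □

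The argument also applies to the elementary symmetric polynomials $e_k$, as shown at the end of Appendix 4.

COROLLARY 5.4.3. *Under Hypothesis 2.3.1, for no $\varepsilon>0$ can a bounded-error randomized algorithm compute $e_k(x_1,\dots,x_n)$, given $k$ and integers $x_i\in[0,n]$, in time $O(n^{2-\varepsilon})$.*

Under the hypothesis, then, one coefficient of $\prod_i(z+x_i)$ is essentially as expensive as all of them.

### 5.5 One-Pass Evaluation

PIC-EVAL reads each belief once and then discards it. For algorithms of this kind, we count as *memory* the bits carried from one belief to the next. Here $B^2$ appears without any hypothesis.

THEOREM 5.5.1. *Let $n$ be even, let the beliefs be multiples of $1/n$, and let $B\ge C\log n$ for a large constant $C$. Memory $\tilde O(\min(n,B^2))$ suffices to compute any PIC score to $B$ places in one pass. For majority, every bounded-error randomized one-pass algorithm needs*

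$$\Omega\!\left(\frac{\min(n,\,B^2/\log^2n)}{\log n}\right)$$

*bits of memory.*

The proof is in Appendix 5. The lower bound is an analogue, for short beliefs, of the bound on covers in [DKS16].

## 6. CONCLUSIONS

For majority and the AND operator of slope 2, with beliefs that are multiples of $1/n$, a score to $B=n^\beta$ places, $0<\beta\le1$:

- can be computed in time $\tilde O(n+B^2)$;
- requires time $B^{2-o(1)}$ when $\beta>1/2$, if Hypothesis 2.3.1 holds.

### 6.1 Efficiency

These precisions exceed what a retrieval system would use. The results concern the limits of evaluation algorithms. Under the hypothesis, exact PIC evaluation is a natural problem that needs quadratic time although its input length, output length and arithmetic complexity are all nearly linear.

### 6.2 Future work

*Shallow knees.* For exact evaluation at depth $d$, our bounds are roughly $n+d^2$ from below, conditionally, and $nd$ from above.

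*Finer beliefs.* When $H$ is a large power of $n$, Theorem 4.2.1 does not improve on $\tilde O(nB)$.

*Ranking.* The reduction uses the digits of a score. It does not show that deciding which of two scores is larger requires quadratic time.

## APPENDIX

We use the standard nearly linear algorithms for multiplication, division, remainder trees, Chinese remaindering, sums of fractions, power series exponentials, Taylor shifts and multipoint evaluation [Ber08; GG13]. The polynomial algorithms work over any commutative ring. They require that divisors be monic, that inverted series have constant term 1, and, for an exponential modulo $z^K$, that $1,\dots,K-1$ be invertible.

## 1. CORRECTNESS OF THE MOMENT-EVAL ALGORITHM

PROOF OF LEMMA 4.1.1. Each required sum has $\tilde O(K)$ bits. By Chebyshev's estimate, it is determined by its residues modulo the primes $q$ up to some bound $\tilde O(K)$. These primes add up to $\tilde O(K^2)$.

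Reduce $\sum_xc_xz^x$ modulo all the polynomials $z^q-1$, using one remainder tree over $\mathbb Z/(V+1)$. This takes time $\tilde O(L+K^2)$. The coefficients of the remainders are

$$c_{u,q}=\sum_{x\equiv u\ (\mathrm{mod}\ q)}c_x .$$

They lie in $[0,V]$, so they are obtained exactly.

Modulo $q$, the required sums are the first $K$ coefficients of $\sum_{u<q}c_{u,q}/(1-uz)$. Adding these fractions and expanding takes time $\tilde O(K)$ for each prime. Chinese remaindering takes time $\tilde O(K)$ for each sum. □

PROOF OF LEMMA 4.1.2. We have $\mathbb E\binom Xk=e_k(p)$, which is a multiple of $H^{-k}$. For $r<K$, the polynomial $(X-c)^r$ is an integer combination of the $\binom Xk$ with $k<K$. Hence $H^K\,\mathbb E(X-c)^r$ is an integer of $\tilde O(K)$ bits. It suffices to find it modulo a sufficiently large power, of $\tilde O(K)$ bits, of the least prime exceeding $H$ and $K$. We work in that residue ring.

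Tabulate how often each belief occurs. Lemma 4.1.1 then gives $s_r=\sum_ip_i^r$ for $r<K$. Newton's identities give

$$\sum_{k<K}e_k(p)z^k\equiv\exp\Big(\sum_{1\le r<K}(-1)^{r-1}s_rz^r/r\Big)\pmod{z^K}.$$

A Taylor shift gives numbers $w_j$ with $\sum_{j<K}w_jz^j=\sum_{k<K}e_k(p)(z-1)^k$. Thus $\sum_jw_j\binom jk=\mathbb E\binom Xk$ for $k<K$. By linearity, $\sum_jw_j(j-c)^r=\mathbb E(X-c)^r$ for $r<K$. The moments are therefore the first $K$ coefficients of $\sum_jw_j/(1-(j-c)z)$.

After the power sums, each step uses $\tilde O(K)$ ring operations, each of cost $\tilde O(K)$. □

PROOF OF THEOREM 4.2.1. We bound three sources of error, and then the time.

*The window.* Extend $g$ to the integers with period $T$. If $Z\notin[0,T)$, then $|X-\mu|\ge\Lambda\ge2\sigma\sqrt b+2b$. By Bernstein's inequality,

$$|F-\mathbb Eg(Z)|\le2\exp\Big(-\frac{\Lambda^2}{2\sigma^2+2\Lambda/3}\Big)\le2e^{-b}.$$

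Fourier inversion gives $\mathbb Eg(Z)=\sum_{|h|\le\Lambda}\hat g(h)\varphi(h)$. All the factors have modulus at most 1.

*The discarded frequencies.* For $|h|\le\Lambda$ we have $|\theta|<\pi$, so $|\sin(\theta/2)|\ge2|h|/T$. Since

$$|1-p+pe^{\mathrm i\theta}|^2=1-4p(1-p)\sin^2(\theta/2),$$

it follows that $|\varphi(h)|\le\exp(-8\sigma^2h^2/T^2)$. The discarded frequencies contribute at most $Te^{-b}$.

Every retained $h$ satisfies

$$|h|\le5b,\qquad \sigma^2\theta^2\le\pi^2b/2. \tag{2}$$

The second inequality restates the definition. For the first, if $\sigma^2\le b$ then $\Lambda\le4b$. Otherwise $T\le13\sigma\sqrt b$, and so $|h|\le13b/\sqrt8<5b$.

*The truncated series.* For real $y$, the first $K$ terms of the series for $e^{\mathrm iy}$ have error at most $|y|^K/K!\le2^{-K}e^{2|y|}$. By (2), $|\theta|T\le10\pi b$. The error in $\hat g(h)$ is therefore $2^{-K}e^{O(b)}$.

For $\varphi(h)$, use $|Z|\le|X-\mu|+T$. There is a constant $C$ with $e^y\le1+y+Cy^2$ for $|y|\le2\pi$. Applying this to each centered parent gives

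$$\mathbb Ee^{\pm2\theta(X-\mu)}\le\exp(4C\sigma^2\theta^2)=e^{O(b)}.$$

Hence the error in $\varphi(h)$ is also $2^{-K}e^{O(b)}$. For large $C_1$, both errors are at most $2^{-b}$.

*Rounding and time.* Since $T=O(n+b)$, the two lemmas carry out step 4 in time $\tilde O(n+H+K^2)$.

The two truncated series are polynomials in $h$ of degree less than $K$. Their coefficients have magnitude $2^{\tilde O(K)}$. Each can be computed to $O(K\log K)$ places in time $\tilde O(K)$. This precision keeps the error at every $|h|\le5b$ below $2^{-b}$.

Scale the real and imaginary parts to integer polynomials. Their values at the retained $h$ have $\tilde O(K)$ bits. Multipoint evaluation modulo a large enough power of two finds all these values exactly in time $\tilde O(K^2)$. Step 6 takes no longer.

The total error is $O((n+b)2^{-b})$, which is at most $2^{-B}$ for large $C_0$. □

## 2. PROOF OF LEMMA 5.1.1

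Let $w=\lceil2\log\nu\rceil$, $h=\lceil\nu/(2w)\rceil$ and $k=\lfloor\nu/\log^2\nu\rfloor$. Divide the variables into $2h$ blocks of at most $w$ variables. For large $\nu$ there are distinct primes $\ell_1,\dots,\ell_{2h}$ between $2^w$ and $2^{w+1}$. Set

$$M=2^{(w+1)h}=2^{\nu/2+o(\nu)},\qquad A=2^{(w+1)k}=2^{o(\nu)}.$$

Let $\chi_i=0$ for $i\le h$, and $\chi_i=1$ for $i>h$. A point $(t,y)$ represents the assignment that gives block $i$ the low-order bits of

$$(t+\chi_iy)\bmod\ell_i .$$

Every assignment is represented in the grid. By the Chinese remainder theorem, we may first choose $t<M$ to fix the first $h$ blocks, and then $y<M$ to fix the others.

A clause meets a set $I$ of at most $k$ blocks. Choose $a$ with $1\le a\le\prod_{i\in I}\ell_i\le A$ and $a\equiv\chi_i\pmod{\ell_i}$ for all $i\in I$. Then

$$t+ay\equiv t+\chi_iy\pmod{\ell_i}\qquad(i\in I).$$

So the single integer $c=t+ay$ determines whether $(t,y)$ satisfies the clause. Put $(a,c)$ into $\mathcal L$ for each $c\in[0,(A+1)M)$ whose residues falsify it.

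After this is done for every clause, a point is covered exactly when its assignment falsifies some clause. There are $2^{o(\nu)}$ clauses, and each takes time $2^{\nu/2+o(\nu)}$. □

## 3. PROOF OF LEMMA 5.3.1

We work in $\mathbb F_q$. Put

$$P(z)=\prod_i(H-x_i+x_iz),\qquad W(t)=\prod_i(t-x_i).$$

The set $U$ consists of the points where $W$ is nonzero.

If $R\le j\le N-R$ and $0\le i\le N$, then $|i-j|\le N-R<q-1$. The sum of $z^{i-j}$ over nonzero $z$ is therefore $-1$ when $i=j$, and $0$ otherwise. Hence

$$[z^j]P=-\sum_{z\ne0}z^{-j}P(z). \tag{3}$$

The term $z=1$ contributes $-H^N$. These contributions cancel the last term of (1).

For the remaining terms, substitute $z=(t-H)/t$. This is a bijection from $\mathbb F_q\setminus\{0,H\}$ to $\mathbb F_q\setminus\{0,1\}$, and it gives

$$z^{-j}P(z)=H^N\,t^{j-N}(t-H)^{-j}\,W(t).$$

Define

$$\Psi(t)=\sum_{j=R}^{N-R}\delta_j\,t^{\,q-1-N+j}\,(t-H)^{q-1-j}.$$

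Both exponents are at least $R/2-1\ge1$. So $\Psi$ is a polynomial that vanishes at $0$ and $H$. Fermat's little theorem now gives $D(x)=-H^N\sum_{t\in\mathbb F_q}\Psi(t)W(t)$.

Replacing $x$ by $x+\tau$ replaces $W(t)$ by $W(t-\tau)$. Therefore

$$D(x+\tau)=-H^N\sum_{u\in U}W(u)\,\Psi(\tau+u). \tag{4}$$

This proves (a).

For (b), the nonzero summands of $\Psi$ vanish to different orders at $0$, so $\Psi\ne0$. It vanishes there to order at least $R/2-1$. Its degree $\rho$ thus satisfies

$$|U|-1\ \le\ R/2-1\ \le\ \rho\ \le\ 2q-2-N\ \le\ q-R/4. \tag{5}$$

Since $\rho<q$, Taylor's formula applies:

$$\sum_{u\in U}W(u)\Psi(\tau+u)=\sum_{r=0}^{\rho}\lambda_r\frac{\Psi^{(r)}(\tau)}{r!},\qquad \lambda_r=\sum_{u\in U}W(u)u^r .$$

The Vandermonde matrix on $U$ is invertible, so $\lambda_r\ne0$ for some $r\le|U|-1\le\rho$. The derivatives $\Psi^{(r)}$ have the distinct degrees $\rho-r$. Thus the right side of (4) is a nonzero polynomial in $\tau$ of degree at most $q-R/4$. It is nonzero at $R/4$ or more points. □

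## 4. PROOF OF THEOREM 5.4.1

Decreasing $\varepsilon$ if necessary, assume that it is rational and that $2\beta-\varepsilon\ge1$. Let a large CNF have $\nu$ variables and $m$ clauses, with $\nu$ sufficiently large.

*Shortening the clauses.* Put $k=\lfloor\nu/\log^2\nu\rfloor$, and remove tautologies and repeated literals. While some clause has more than $k$ literals, branch in two ways. Either replace the clause by its first $k$ literals, or set those literals to false and simplify. The formula is satisfiable if and only if one of the branches is.

Along any path, the first choice occurs at most $m$ times and the second at most $\nu/k$ times. So there are at most $(m+\nu+1)^{\nu/k}=2^{o(\nu)}$ leaves. It suffices to treat one leaf formula $\Phi$, which we regard as still having $\nu$ variables.

*Parameters.* Apply Lemma 5.1.1 to $\Phi$, and set

$$R=8A(A+1)M=2^{\nu/2+o(\nu)}.$$

Then $|\mathcal L|\le R/8$ and $M\le R/16$. Let $\eta=\varepsilon/(8\beta)$. Let $n$ be the least power of two with $n^\beta\ge2^{(1/2+\eta)\nu}$, and put $H=n$.

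The $n$th matrix has $s=2^{o(\nu)}$ knees. Its depth, the precision $\lceil n^\beta\rceil$, and $n$ itself are all at least $2^{(1/2+\eta-o(1))\nu}$. They therefore exceed each quantity of size $2^{\nu/2+o(\nu)}$ used below.

*Choosing a window.* Let $j_0$ be a knee that attains the depth. Consider $s$ consecutive runs of $R$ indices immediately to its left, and $s$ such runs to its right. They lie in $[1,n-1]$, since the depth exceeds $sR$. On each side, some run contains no knee.

Hence there is an interval $[j_1,j_1+N]\subseteq[1,n-1]$ containing $j_0$, with $2R\le N\le2sR$, whose first $R$ and last $R$ indices are not knees. Define

$$\delta_j=G\,(\alpha_{j_1+j-1}-2\alpha_{j_1+j}+\alpha_{j_1+j+1})\qquad(0\le j\le N).$$

These integers vanish for $j\notin[R,N-R]$, and $0<|\delta_{j_0-j_1}|\le2G$.

*Computing $D$.* Let $x\in\{0,\dots,n\}^N$. Write $F_i$ for the score when $N$ parents have beliefs $x_1/n,\dots,x_N/n$, another $i$ have belief 1, and the rest have belief 0. This is defined for $i=j_1-1,j_1,j_1+1$, and

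$$D(x)=Gn^N\,(F_{j_1-1}-2F_{j_1}+F_{j_1+1})+n^N\sum_j\delta_j .$$

Each $Gn^NF_i$ is an integer, and $n^\beta>1+\log(Gn^N)$. Three calls to the assumed algorithm, followed by rounding, therefore give $D(x)$ exactly. We replace each call by the median of $O(\nu)$ runs, so that it fails with probability at most $2^{-\nu}$.

*One trial.* Choose integers independently and uniformly:

$$Y\in[N-R/2,\ N-R/4-M],\qquad \tau\in[M,\ M+N).$$

Then $Y\ge(A+1)M$ and $|S_Y|\le N$. List $S_Y$ as $x_1,\dots,x_N$, repeating an element as needed. Every $x_i+\tau$ lies in $[0,(A+3)N]\subseteq[0,n]$.

Compute $D(x+\tau)$. With a remainder tree, reduce it modulo every prime in $[Y,Y+M)$. Report that $\Phi$ is satisfiable if some remainder is nonzero. Apart from the calls, this takes time $\tilde O(n)$.

*Correctness.* Suppose the calls succeed. All the primes tested are odd and lie in $[N-R/2,N-R/4]$. If $\Phi$ is unsatisfiable, Lemmas 5.1.1, 5.2.1 and 5.3.1(a) show that every remainder is zero.

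If $\Phi$ is satisfiable, fix an uncovered point $(t,y)$. Then $q=Y+y$ is uniform on an interval inside $[N/2,N]$ of length at least $R/8=N^{1-o(1)}$.

Hoheisel's theorem [Hoh30] states that, for some $\vartheta<1$, the interval $[v,v+v^\vartheta]$ contains $(1+o(1))v^\vartheta/\ln v$ primes. Only $O(\log n)$ primes divide $\delta_{j_0-j_1}$. So, with probability $\Omega(1/\log n)$, the number $q$ is a prime that does not divide it.

For such a $q$, Lemma 5.2.1 gives $1\le|U|\le M\le R/2$. The range of $\tau$ contains every residue modulo $q$. By Lemma 5.3.1(b), the remainder is then nonzero with probability at least $R/(4N)\ge1/(8s)$.

Thus $O(s\log n)=2^{o(\nu)}$ trials detect a satisfiable leaf with probability at least $0.9$. Over all the leaves there are $2^{o(\nu)}$ calls, so with probability $1-o(1)$ none of them fails.

*Time.* The total is

$$2^{o(\nu)}n^{2\beta-\varepsilon}=2^{(1+2\eta)(1-\varepsilon/(2\beta))\nu+o(\nu)}\le2^{(1-\varepsilon/4+o(1))\nu}.$$

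This refutes Hypothesis 2.3.1. □

PROOF OF COROLLARY 5.4.3. Run the same trials with $\beta=1$, $s=1$ and $N=2R$, using $e_R(x+\tau)$ in place of $D(x+\tau)$. Pad the arguments with zeros to length $n$.

Identity (3) holds for any polynomial of degree at most $N$. Applied to $W(t-\tau)$ with $j=R$, it gives

$$e_R(x+\tau)\equiv\pm\sum_{u\in U}W(u)(\tau+u)^{q-1-R}\pmod q .$$

Up to a nonzero factor, this is (4) with $\Psi(t)=t^{q-1-R}$. The degree of this $\Psi$ lies between $R/2-1$ and $q-R/4$, which is all that the argument after (5) uses. The rest of the proof is unchanged. □

## 5. PROOF OF THEOREM 5.5.1

MOMENT-EVAL uses the beliefs only through their first $K=O(B)$ power sums. These can be accumulated exactly in $\tilde O(B^2)$ bits. Alternatively, all the beliefs fit in $\tilde O(n)$ bits.

For the lower bound we use the following theorem of [BEK99]. For an absolute constant $c$, a nonzero polynomial of degree at most $N$ with coefficients in $\{-1,0,1\}$ vanishes at 1 to order at most $c\sqrt N$.

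Take the largest even $N\le n$ with $n^{-2c\sqrt N}>2^{1-B}$. Then $N=\Omega(\min(n,B^2/\log^2n))$. For a set $S\subseteq\{1,\dots,N\}$ of size $N/2$, give the first $N/2$ parents the beliefs $i/n$ for $i\in S$. Let $X_S$ count the true parents among them.

For $S\ne S'$, the polynomial $\sum_{i\in S}z^i-\sum_{i\in S'}z^i$ vanishes at 1 to some order $r$ with $1\le r\le c\sqrt N$. The power sums of $S$ and $S'$ first differ at order $r$. By Newton's identities, so do their elementary symmetric polynomials. Hence $\mathbb E\binom{X_S}r$ and $\mathbb E\binom{X_{S'}}r$ differ by at least $n^{-r}$. Now

$$\mathbb E\binom{X_S}{r}=\sum_{j=1}^{N/2}\binom{j-1}{r-1}\Pr[X_S\ge j],$$

and the weights add up to at most $n^r$. So some tail probability differs between $S$ and $S'$ by at least $n^{-2r}>2^{1-B}$. The tail probabilities, known to $B$ places, therefore determine $S$.

The tail $\Pr[X_S\ge j]$ is the majority score when $n/2+1-j$ of the remaining parents have belief 1 and the others have belief 0. Run $O(\log n)$ independent copies of the algorithm on the first $N/2$ beliefs, and save their memories. Continuing from those memories for each $j$, and taking medians, recovers $S$ with probability at least $0.9$. By Fano's inequality, the saved memories hold $\Omega\big(\log\binom N{N/2}\big)=\Omega(N)$ bits in all. Each copy thus needs $\Omega(N/\log n)$ bits. □
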